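# The cost of an extra inner dimension in factorised linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interlaced Kaczmarz methods, including the average block methods of Zhao, Wang and Zhang, solve a factorised system $UV\beta=y$ at about the combined cost of its two subsystems when the inner dimension is the smallest dimension. We determine how far this additive cost extends. Let $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times n}$ have full column rank and condition bounds $\kappa_U,\kappa_V\ge2$, and let $d=k-n\ge1$. In exact arithmetic and unrestricted dimension, solving the least squares problem to relative error $\varepsilon\le1/4$ in the fitted values takes, in the worst case, $\Theta(\kappa_U\log(1/\varepsilon))$ matrix-vector products with $U$ and
$$\Theta\Big(\kappa_V\,d\,\log\big(1+\kappa_U(\varepsilon^{-1/d}-1)\big)\Big)$$
products with $V$. Each lower bound holds for all adaptive randomized algorithms, even if the other factor is known. One deterministic pseudoinverse-free method attains both. Between the additive and multiplicative regimes, the leading constant of the second bound tends to $2$ as $d$, $\kappa_V$ and $1/\varepsilon$ grow.

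*Keywords.* Factorised linear systems, least squares, matrix-vector complexity, lower bounds.

## 1. Introduction

Large data matrices are often stored as a product $X=UV$, with $U\in\mathbb R^{m\times k}$ and $V\in\mathbb R^{k\times n}$ of full rank. Regression on such data leads to the factorised linear system
$$UV\beta=y, \tag{1}$$
whose optimal solution is $\beta_*=X^\dagger y$. Ma, Needell and Ramdas [2] proposed to interlace Kaczmarz steps for the subsystems
$$Ux=y,\qquad Vb=x. \tag{2}$$
Du [3] gave regularized variants. Zhao, Wang and Zhang [1] introduced the pseudoinverse-free average block methods BRK-RK and BREK-RK. For $k<m,n$, their Theorem 4.1 gives essentially the slower of the two subsystem rates. Thus the costs of the factors add, although their condition numbers may multiply.

Consistent systems with $n<k<m$ behave in the same way; see [2] and the experiments in [1, Table 9]. For inconsistent systems of this shape, and for $m<k<n$, solving (2) returns $V^\dagger U^\dagger y$, which in general differs from $\beta_*$ [2, Table 3]. We ask whether another method can keep the additive cost in these cases.

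The answer depends on the *excess* $d=k-n$. Let $n<k\le m$, let $\kappa_U,\kappa_V\ge2$ bound the condition numbers of the factors, and let $\varepsilon\le1/4$ be the relative error allowed in $X\beta_*$. Put
$$L=\log(1/\varepsilon),\qquad \Phi=d\log\big(1+\kappa_U(e^{L/d}-1)\big). \tag{3}$$
We prove that, in unrestricted dimension, $\Theta(\kappa_UL)$ products with $U$ and $\Theta(\kappa_V\Phi)$ products with $V$ are necessary and sufficient. Table 1 spells out the second bound. The number of products with $V$ stays of the order of a single solve while $d\log\kappa_U=O(L)$. The condition numbers multiply in full once $d$ reaches $\kappa_UL$, however small $d/n$ may be.

Table 1: Optimal number of products with $V$, up to absolute constants

| Excess | Products with $V$ |
|---|---|
| $1\le d\le L$ | $\kappa_V(L+d\log\kappa_U)$ |
| $L\le d\le\kappa_UL$ | $\kappa_V\,d\log(1+\kappa_UL/d)$ |
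| $d\ge\kappa_UL$ | $\kappa_U\kappa_VL$ |

The closest earlier result is due to Salim, Condat, Kovalev and Richtárik [4], building on Scaman et al. [5]. They show that the conditioning of an objective and that of an affine constraint multiply, which corresponds to the last row of Table 1. Their lower bound assumes a span condition on the algorithm and does not restrict the dimension of the feasible set, the counterpart of $d$.

For a single matrix, Dereziński, Epperly and Meyer [6] and Shamir [7] prove the bound $\Omega(\kappa L)$ for randomized algorithms. The paper [6] also treats large outlying singular values, which cost a constant number of products each. Simchowitz, El Alaoui and Recht [8] prove a lower bound proportional to the number of eigenvectors requested, whereas our output is one vector. To our knowledge, the dependence on $d$ in (3) has not been determined before.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_B^2=v^TBv$. Logarithms are natural, arithmetic is exact, and implied constants are absolute.

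Section 2 fixes the model and collects standard facts. Section 3 presents the method, and Section 4 proves the lower bounds. Section 5 combines them, finds the leading constant and treats underdetermined systems. Section 6 concludes.

## 2. Preliminaries and the product model

An *instance* with parameters $(\kappa_U,\kappa_V,d)$ is a triple $(U,V,y)$ with $m\ge k=n+d$, all singular values of $U$ in $[1,\kappa_U]$, and all singular values of $V$ in $[1,\kappa_V]$. We write $f_*=X\beta_*$ for the fitted values.

A *product with $V$* is an evaluation of $Vv$ or $V^Tv$, and likewise for $U$. An algorithm receives the parameters, the dimensions, $\varepsilon$ and $y$. It chooses its products and its output $b$ by arbitrary measurable, adaptive, randomized rules. It *succeeds* on an instance if
$$\|X(b-\beta_*)\|\le\varepsilon\|X\beta_*\| \tag{4}$$
with probability at least $2/3$. We also consider the relative solution error used in [1],
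$$\|b-\beta_*\|\le\varepsilon\|\beta_*\|. \tag{5}$$

Let $N_V$ be the least $T$ such that some algorithm, given $U$ in full, succeeds on all instances of all dimensions with at most $T$ products with $V$. Define $N_U$ in the same way, with $V$ given in full.

**Lemma 2.1** (see [9]).

(a) *Let $I=[\alpha,\alpha']$ with $0<\alpha<\alpha'$. For each $j\ge0$ there is a polynomial $Q$ of degree at most $j$ with $Q(0)=1$ and $|Q|\le2\exp(-2j\sqrt{\alpha/\alpha'})$ on $I$. Hence, for $0<\eta<1$, there is a polynomial $p_{I,\eta}$ of degree at most $\frac12\sqrt{\alpha'/\alpha}\,\log(2/\eta)$ with $|1-xp_{I,\eta}(x)|\le\eta$ on $I$.*

(b) *Let $B$ and $M$ be positive definite. From a zero start, $t$ steps of the conjugate gradient method for $Bb_*=c$, preconditioned by $M$, apply each of $B,M$ at most $t$ times. They give $\|b_t-b_*\|_B\le\max_{x\in\sigma(MB)}|Q(x)|\,\|b_*\|_B$ for every polynomial $Q$ of degree at most $t$ with $Q(0)=1$.*

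**Lemma 2.2** (from [10, Theorem II.13]). *If $G$ is a $D\times J$ standard Gaussian matrix and $J\ge16D$, then $GG^T\succeq(J/4)I$ with probability at least $1-e^{-J/32}$.*

For $\kappa_U\ge1$, define
$$\varphi(\lambda)=\log\big(1+\kappa_U(e^\lambda-1)\big),\qquad\text{so that }\ \Phi=d\,\varphi(L/d).$$
We have $\varphi(0)=0$, and $\varphi'$ decreases from $\kappa_U$ to $1$. Thus $\varphi$ is concave, $\Phi$ is nondecreasing in $d$, and
$$\max\{\lambda,\log(1+\kappa_U\lambda)\}\le\varphi(\lambda)\le\min\{\kappa_U\lambda,\lambda+\log\kappa_U\}. \tag{6}$$
Moreover, $\varphi(\lambda)\ge\lambda+\log(\kappa_U/2)$ for $\lambda\ge1$, and $\varphi(\lambda)\le\log(1+2\kappa_U\lambda)$ for $\lambda\le1$. These estimates give the three forms in Table 1.

## 3. The preconditioned method

In this section $\kappa_U,\kappa_V\ge2$ and $B=X^TX$. Although $V^\dagger U^\dagger$ gives the wrong solution, $(V^\dagger U^\dagger)(V^\dagger U^\dagger)^T$ differs from $B^{-1}$ by a matrix of rank at most $d$. We use a polynomial approximation of it as a preconditioner.

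The preconditioner has the form of Elman's BFBt preconditioner [11]. The amplification of its errors by the weights was studied by Gratton et al. [12], and our treatment of large outlying eigenvalues follows Axelsson and Lindskog [13]. The choice of the shift $\mu$ and the tolerance $\theta$ is what makes both product counts optimal.

**Algorithm 1.**

*Input:* products with $U$ and $V$, a vector $c\in\mathbb R^n$, a rate $\nu>0$ and an integer $t$.

1. If $\nu\ge1$, set $\mu=0$ and $\theta=e^{-\nu}/7$. Otherwise set $\mu=\nu^{-2}-1$ and $\theta=1/3$.
2. Set $W=U^TU+\mu I$ and $\omega=\sqrt{(\kappa_U^2+\mu)/(1+\mu)}$.
3. Define the operators
$$H=p_{[1+\mu,\kappa_U^2+\mu],\,\theta}(W),\qquad Z=p_{[1,\kappa_V^2],\,\theta/\omega}(V^TV)\,V^T,\qquad M=ZHZ^T.$$
4. Return the $t$th conjugate gradient iterate $b_t$ for $Bb_*=c$, preconditioned by $M$ and started from zero.

No matrix is formed. For (1) we take $c=X^Ty$, so that $b_*=\beta_*$.

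**Lemma 3.1.** *The matrix $M$ is positive definite. The eigenvalues of $MB$ lie in*
$$\Big[\frac{(1-\theta)^3}{1+\mu},\ (1+\theta)^3\omega^2\Big],$$
*and at most $d$ of them exceed $(1+\theta)^3$.*

*Proof.* We have $(1-\theta)W^{-1}\preceq H\preceq(1+\theta)W^{-1}$, and $Z$ has full row rank. Hence $M\succ0$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(V)$. The singular value decomposition of $V$ gives
$$P:=VZ=\Pi-E,\qquad E=E^T=\Pi E,\qquad\|E\|\le\theta/\omega.$$
Therefore $F=W^{1/2}EW^{-1/2}$ satisfies $\|F\|\le\theta$.

Put $\widetilde B=V^TWV$. The matrix $M\widetilde B$ is self-adjoint in the $\widetilde B$ inner product. Take $b$ with $\|b\|_{\widetilde B}=1$, and set $x=Vb$ and $\rho=\|W^{-1/2}PWx\|$. Then $\|W^{1/2}x\|=1$, and the Rayleigh quotient at $b$ is
$$b^T\widetilde BM\widetilde Bb=\|H^{1/2}PWx\|^2\in[(1-\theta)\rho^2,(1+\theta)\rho^2].$$

We bound $\rho$ in three ways. First, $\rho\le\omega\|P\|\le\omega(1+\theta)$. Second, $\widetilde x=(I-E)^{-1}x$ satisfies $P\widetilde x=x$, so
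$$1=\widetilde x^TPWx\le\|(I-F)^{-1}W^{1/2}x\|\,\rho\le\frac{\rho}{1-\theta}.$$
Third, the condition $Wx\in\operatorname{range}(V)$ imposes at most $d$ linear constraints on $b$. When it holds,
$$\rho=\|(I-F^T)W^{1/2}x\|\le1+\theta.$$

By the Courant–Fischer theorem, the eigenvalues of $M\widetilde B$ lie in $[(1-\theta)^3,(1+\theta)^3\omega^2]$, and at most $d$ exceed $(1+\theta)^3$. Finally, $\widetilde B/(1+\mu)\preceq B\preceq\widetilde B$. The claim follows by comparing $M^{1/2}BM^{1/2}$ with $M^{1/2}\widetilde BM^{1/2}$. ∎

**Theorem 3.2.** *For $t\ge d$, Algorithm 1 satisfies*
$$\|b_t-b_*\|_B\le2e^{-\nu(t-d)/2}\|b_*\|_B. \tag{7}$$
*If $\nu=1/\kappa_U$, then (7) holds for all $t\ge0$ with $d$ replaced by $0$. Each iteration uses $O(1+\kappa_U\nu)$ products with $U$ and at most $2\kappa_V(\varphi(\nu)+5)$ products with $V$.*

*Proof.* Let $Q_1(x)=\prod_i(1-x/x_i)$, where $x_i$ runs over the eigenvalues of $MB$ above $(1+\theta)^3$. It has degree at most $d$, vanishes at those eigenvalues, and has modulus at most $1$ at the others. We apply Lemma 2.1(b) to $Q_1Q_2$, with $Q_2$ chosen as follows.

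If $\nu\ge1$, the other eigenvalues lie within $7\theta=e^{-\nu}$ of $1$, and we take $Q_2=(1-x)^{t-d}$. If $\nu<1$, they lie in an interval with endpoint ratio $8/\nu^2$, and we take $Q_2$ from Lemma 2.1(a) with $j=t-d$. Both choices give (7).

If $\nu=1/\kappa_U$, then $\omega^2<2$. The whole spectrum lies in an interval with endpoint ratio $16/\nu^2$, so $Q_1$ is not needed.

One application each of $B$ and $M$ takes at most $\omega\log(2/\theta)+2$ products with $U$ and $2\kappa_V\log(2\omega/\theta)+4$ products with $V$. For $\nu\ge1$ we have $\omega=\kappa_U$ and $\log(2\omega/\theta)\le\varphi(\nu)+\log28$. For $\nu<1$ we have $\omega\le1+\kappa_U\nu$ and $\log(2\omega/\theta)\le\varphi(\nu)+\log6$. The counts follow. ∎

## 4. The lower bounds

In this section $\kappa_U\ge1$, $\kappa_V\ge2$ and $\varepsilon\le1/4$. As in the classical constructions [14], and in [5], we force information to travel along a path. Here each extra row of $V$ allows the path to grow by a whole segment, across which the solution decays only slightly.

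Set
$$z=\kappa_U\sinh\frac{L}{4d},\qquad \ell_*=\frac{\kappa_V-1}{4}\log(1+2z^2),\qquad \ell=\lfloor\ell_*\rfloor, \tag{8}$$
and suppose for now that $\ell\ge1$. Put
$$h=\kappa_V-\tfrac12,\qquad a=\frac{h+1}2,\qquad q=\frac{h-1}{h+1}.$$
Then $a(1-q)=1$ and $a(1+q)=h$. Also $\log(1/q)=2\operatorname{artanh}(1/h)\le2/\sqrt{h^2-1}\le2/(\kappa_V-1)$, whence
$$q^{-2\ell}\le1+2z^2. \tag{9}$$

Index the columns by $i=0,\dots,2d\ell$. Call $0,2\ell,\dots,2d\ell$ the *anchors*, and let $\delta(i)$ be the distance from $i$ to the nearest anchor. The matrix $\widehat V$ has two kinds of rows:

- an *edge row* $a(e_{i'}-qe_i)^T$ for each pair of adjacent indices, labelled so that $\delta(i')=\delta(i)+1$;
- an *anchor row* $\sqrt h\,e_i^T$ for each anchor $i$.

It has $\widehat n=2d\ell+1$ columns and $\widehat k=\widehat n+d$ rows. Let $\widehat U$ be diagonal, with entry $\kappa_U$ on edge rows and $1$ on anchor rows. Let $\widehat y$ be the unit vector of the anchor row at $0$. We call $(\widehat U,\widehat V,\widehat y)$ the *chain*, and denote its solution and fitted values by $\widehat\beta_*$ and $\widehat f_*$.

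The *depth* of a row or column is its distance from the anchor row at $0$ in the bipartite graph of nonzero entries of $\widehat V$. Column $i$ has depth $2i+1$, and the anchor row at $i>0$ has depth $2i+2$.

**Lemma 4.1.** *The chain is an instance with parameters $(\kappa_U,\kappa_V,d)$. The square of each anchor entry of $\widehat f_*$ is at least $\varepsilon\|\widehat f_*\|^2/(d+1)$. For both $v=\widehat f_*$ and $v=\widehat\beta_*$, the part of $v$ at depth greater than $2d\ell$ has squared norm at least $2\varepsilon^2\|v\|^2$.*

*Proof.* The matrix $\widehat V^T\widehat V$ is tridiagonal with off-diagonal entries $-a^2q$. Since $h=a^2(1-q^2)$, its diagonal entries are $a^2$ at the two ends, $2a^2$ where $\delta(i)=\ell$, and $a^2(1+q^2)$ elsewhere. By Gershgorin's theorem, its eigenvalues lie between $a^2(1-q)^2=1$ and $2a^2(1+q)=h(h+1)<\kappa_V^2$.

Substitute $b_i=q^{\delta(i)}w_i/\sqrt h$, and put $\phi_j=w_{2j\ell}$. The least squares objective becomes
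$$(\phi_0-1)^2+\sum_{j=1}^d\phi_j^2+\frac{\kappa_U^2a^2}{h}\sum_{\text{edges}}q^{2\delta(i')}(w_{i'}-w_i)^2.$$
Fix the $\phi_j$ and minimise over each segment between consecutive anchors. By the Cauchy–Schwarz inequality, the optimal increments of $w$ are proportional to the reciprocal edge weights. So $w$ is monotone on the segment, and the minimum is $(\phi_j-\phi_{j-1})^2/\gamma$, where
$$\gamma=\frac{2h}{\kappa_U^2a^2}\sum_{i=1}^{\ell}q^{-2i}=\frac{2(q^{-2\ell}-1)}{\kappa_U^2}.$$
Write $\gamma=4\sinh^2(\xi/2)$ with $\xi>0$. By (8) and (9), $\xi\le L/(2d)$.

With the convention $\phi_{d+1}=\phi_d$, the optimality conditions are
$$\phi_1-\phi_0=\gamma(\phi_0-1),\qquad \phi_{j+1}-2\phi_j+\phi_{j-1}=\gamma\phi_j\quad(1\le j\le d).$$
Their sum gives $\sum_{j=0}^d\phi_j=1$. The recurrence then shows that $\phi_j$ is a positive multiple of $\cosh((d+\frac12-j)\xi)$. Hence
$$\phi_0\ge\phi_j\ge e^{-d\xi}\phi_0\ge\sqrt\varepsilon\,\phi_0,\qquad\phi_0\ge\frac1{d+1}.$$

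The $\phi_j$ are the anchor entries of $\widehat f_*$. Since $\widehat f_*$ is an orthogonal projection of $\widehat y$, we have $\|\widehat f_*\|^2=\widehat y^T\widehat f_*=\phi_0$. Thus
$$\phi_j^2\ge\varepsilon\phi_0^2\ge\frac{\varepsilon\|\widehat f_*\|^2}{d+1}.$$
At least half of the anchors satisfy $i\ge d\ell$. Their rows therefore carry at least a fraction $\varepsilon/2$ of $\|\widehat f_*\|^2$.

For $\widehat\beta_*$, every $w_i$ lies in $[\sqrt\varepsilon\,\phi_0,\phi_0]$, and $\delta$ is symmetric about $d\ell$. So the columns $i\ge d\ell$ carry at least a fraction $\varepsilon/2$ of $\|\widehat\beta_*\|^2$. Finally, $\varepsilon/2\ge2\varepsilon^2$. ∎

A general algorithm may query vectors that do not come from $\widehat y$. We use a random rotation to turn every new direction into a random vector, an idea taken from Chewi et al. [15]. This alone is not enough, because a polynomial in the factors could extract the far end of the chain from a random vector. Nor can we hide the chain among copies of itself, since each copy adds $d$ to the excess. We hide it among square completions of itself.

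**Lemma 4.2.** *Let $T\ge1$, let $v$ be $\widehat\beta_*$ or $\widehat f_*$, and let $\Delta$ be the norm of the part of $v$ at depth greater than $T$. Consider an algorithm that is given $U$, makes at most $T$ products with $V$, and outputs a vector. There is an instance with parameters $(\kappa_U,\kappa_V,d)$, diagonal $U$, and*
$$n=O\big((d\ell)^2T^3e^{4T/\kappa_V}\big),$$
*with the following property. The corresponding vector $\beta_*$ or $f_*$ has norm $\|v\|$, and with probability at least $4/5$ the output is at squared distance at least $\frac45\Delta^2$ from it. For a deterministic algorithm one may take $n=O(d\ell+T)$.*

*Proof.* **Step 1: the instance.** Let the columns of $Y\in\mathbb R^{\widehat k\times d}$ be an orthonormal basis of $\ker\widehat V^T$, and put $V_s=[\widehat V,\ sY]$. This matrix is square. For $1\le s\le\kappa_V$, its singular values lie in $[1,\kappa_V]$.

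Let $r=\lceil T/2\rceil$. Choose $s_0,\dots,s_r>0$ so that their squares are the extreme points of the degree $r$ Chebyshev polynomial on $[1,\kappa_V^2]$. Set
$$\Lambda=\Big(\frac{\kappa_V+1}{\kappa_V-1}\Big)^r\le e^{4r/\kappa_V},\qquad D=2\widehat k(r+1)(T+1),\qquad J=\lceil160D\Lambda^2\rceil.$$
Let $V$ be the direct sum of $\widehat V$ and $J$ copies of $\check V=V_{s_0}\oplus\dots\oplus V_{s_r}$. We call these copies the *padding*. Let $U$ act as $\widehat U$ on the rows of $\widehat V$ and of each $V_{s_j}$, and let $y$ be $\widehat y$ extended by zeros. The excess is still $d$, and $n=\widehat n+J\widehat k(r+1)$ has the stated size. The solution and fitted values are those of the chain, extended by zeros.

Write $\mathcal H=\mathbb R^n\oplus\mathbb R^k=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$, where the three parts correspond to columns, edge rows and anchor rows. Let $\Pi_0,\Pi_1,\Pi_2$ be their projectors, and put
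$$A=\begin{pmatrix}0&V^T\\V&0\end{pmatrix}.$$
Define $\widehat A$, $\check A$ and $A_s$ in the same way.

Let $O=O_0\oplus O_1\oplus O_2$ have independent Haar orthogonal blocks. We give the algorithm the vector $Oy$ and products with $OAO^T$. Since $O_1\oplus O_2$ commutes with $U$, this describes an instance with the same $U$, whose target vector is $Ov$.

**Step 2: the form of the output.** Call $p$ a *$T$-polynomial* if it is a linear combination of words in $A,\Pi_0,\Pi_1,\Pi_2$ with at most $T$ letters $A$. We claim that the run can be coupled with independent standard Gaussian vectors $g_1,\dots,g_{T+1}\in\mathcal H$ so that the output $u$ satisfies
$$O^Tu=p_0(A)y+\sum_{t=1}^{T+1}p_t(A)g_t. \tag{10}$$
Here the $p_t$ are $T$-polynomials whose coefficients may depend on the whole run.

We reveal $O$ gradually on a subspace $S=\bigoplus_i(S\cap\mathcal H_i)$, starting from $S=\operatorname{span}(y)$. By invariance of Haar measure, conditionally on all that has been revealed, each $O_i$ is a uniform isometry between the orthogonal complements of the revealed parts.

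Let $x$ be the $t$th query. For each $i$, consider the component of $\Pi_ix$ orthogonal to $OS$. If it is nonzero, its normalised preimage under $O$ is uniform on the unit sphere of $\mathcal H_i\cap S^\perp$. We realise this preimage as the normalised projection of $\Pi_ig_t$ onto $S^\perp$, and add it to $S$. Now $O^Tx\in S$. We then add the three vectors $\Pi_iAO^Tx$ to $S$ and reveal $O$ on them, using separate randomness. This determines the answer $OAO^Tx$.

The output is treated as a last query that receives no answer. Each answered query adds at most one letter $A$ to the words that generate $S$. This proves (10).

**Step 3: comparison with the padding.** Let $p$ be a $T$-polynomial. Let $P(s)$ be the compression of $p(A_s)$ to the coordinates of the chain, that is, with the $d$ added column coordinates deleted. It is a polynomial in $s$ of degree at most $T$. It is even, because changing the signs of the added coordinates turns $A_s$ into $A_{-s}$ and fixes the projectors. Also $P(0)=p(\widehat A)$.

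Lagrange interpolation in $s^2$ gives $P(0)=\sum_jc_jP(s_j)$. The $c_j$ alternate in sign, as do the values of the Chebyshev polynomial at the nodes. Hence $\sum_j|c_j|$ is the modulus of that polynomial at $0$, which is at most $\Lambda$. It follows that
$$\|p(\widehat A)\|_F\le\Lambda\|p(\check A)\|_F. \tag{11}$$

**Step 4: the error.** Split the sum in (10) into its chain part $u_c$ and its padding part $u_p$. Let $R=[p_1(\check A),\dots,p_{T+1}(\check A)]$. Arrange the padding coordinates of the $g_t$ in a $D\times J$ standard Gaussian matrix $G$, with one column for each copy of $\check V$. Stack their chain coordinates in a vector $g$. By (11),
$$\|u_p\|=\|RG\|_F,\qquad\|u_c\|\le\Lambda\|R\|_F\|g\|.$$

We have $\mathbb E\|g\|^2\le D$. By Markov's inequality and Lemma 2.2, with probability at least $0.9-e^{-5}>4/5$, both $\|g\|^2\le10D$ and $GG^T\succeq(J/4)I$ hold. On this event, whatever the coefficients of the $p_t$,
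$$\|u_p\|^2\ge\tfrac J4\|R\|_F^2\ge4\|u_c\|^2.$$
The vector $p_0(A)y$ is supported on the chain, at depth at most $T$. Therefore
$$\|u-Ov\|^2\ge(\Delta-\|u_c\|)_+^2+4\|u_c\|^2\ge\tfrac45\Delta^2.$$
Averaging over $O$ yields one fixed instance with the required property.

For a deterministic algorithm, use as padding an identity matrix with $2T+2$ rows of each kind. In Step 2 we have $\dim(S\cap\mathcal H_i)\le2T+1$ whenever a new preimage is needed. So we may choose every such preimage inside the padding, choose the new images arbitrarily, and complete $O$ at the end. Then $u_c=0$, and the error is at least $\Delta$. ∎

**Theorem 4.3.** *There is an absolute constant $c>0$ such that the following hold for $d\ge1$ and $\varepsilon\le1/4$, under either criterion (4) or (5).*

(a) *If $\kappa_U\ge1$ and $\kappa_V\ge2$, then $N_V\ge c\,\kappa_V\Phi$. Instances with diagonal $U$ and $n=O(\kappa_V^5e^{5\Phi})$ suffice. For deterministic algorithms, $n=O(\kappa_V\Phi)$ suffices.*

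(b) *If $\kappa_U\ge2$, then $N_U\ge c\,\kappa_UL$.*

*Proof.* (a) Let $d_0=\max\{1,\lfloor\kappa_UL/24\rfloor\}$, so that $\kappa_UL/48\le d_0\le\kappa_UL$. By (6),
$$d_0\,\varphi(L/d_0)\ge d_0\log2\ge\kappa_UL/70\ge\Phi/70.$$
We can raise the excess without changing the problem, by appending zero rows to $V$, an identity block to $U$ and zeros to $y$. So we may assume that $d\le d_0$.

Then $z\ge\kappa_UL/(4d)\ge1/4$, which implies
$$\tfrac14\log(1+2z)\le\log(1+2z^2)\le2\log(1+2z).$$
Since $e^x-1\le2\sinh x\le e^{4x}-1$ for $x\ge0$, and $\varphi$ is concave,
$$\tfrac14\varphi(L/d)\le\varphi\big(L/(4d)\big)\le\log(1+2z)\le\varphi(L/d).$$
Consequently
$$\kappa_V\Phi/128\le d\ell_*\le\kappa_V\Phi/2. \tag{12}$$

Suppose that $\ell_*\ge1$ and that an algorithm succeeds with fewer than $2d\ell$ products. Under (5), its output $b$ approximates $\beta_*$ to relative error $\varepsilon$. Under (4), one more product gives $Xb$, which approximates $f_*$ to relative error $\varepsilon$. But Lemmas 4.1 and 4.2, with $T=2d\ell$, give an instance on which the squared relative error is at least $\frac85\varepsilon^2$ with probability at least $4/5$. This contradiction shows that $N_V\ge2d\ell\ge d\ell_*$. The dimension bounds follow from Lemma 4.2 and (12).

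If $d\ge2$, then $z\ge6$ and $\ell_*\ge\frac14\log73>1$. So in the remaining case $\ell_*<1$ we have $d=1$. At least one product is needed, because $V$ and $-V$ give opposite solutions. Again $N_V\ge d\ell_*$, and (12) proves (a).

(b) Apply (a) with parameters $(1,\kappa_U,1)$, for which $\Phi=L$. From an instance $(I,V',y')$ form
$$U=V'\oplus I_d,\qquad V=\begin{pmatrix}I_n\\0\end{pmatrix},\qquad y=\begin{pmatrix}y'\\0\end{pmatrix}.$$
This is the same least squares problem, and a product with $U$ costs one product with $V'$. ∎

**Remark 4.4.** Methods of the kind studied in [1] need no padding. Suppose that every vector is obtained from $y$ by linear combinations, diagonal scalings and products with the factors. This covers average block row and column steps, with or without momentum. On the chain with $\ell\ge1$, each product with $V$ increases the depth by at most one. So Lemma 4.1 forces at least $2d\ell$ products already in dimension $n=2d\ell+1$. The partitions, probabilities and stepsizes may even be chosen with full knowledge of both factors.

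## 5. The optimal complexity

**Theorem 5.1.** *For all $\kappa_U,\kappa_V\ge2$, $d\ge1$ and $0<\varepsilon\le1/4$, under criterion (4),*
$$N_U=\Theta(\kappa_UL),\qquad N_V=\Theta(\kappa_V\Phi).$$
*Algorithm 1 attains both bounds in one run, using only products with the factors.*

*Proof.* The lower bounds are Theorem 4.3. For the upper bounds we use Theorem 3.2 and the inequality $2e^{-3L/2}\le\varepsilon$.

If $d\le\kappa_UL$, take $\nu=L/d$ and $t=4d$. Then $\kappa_U\nu\ge1$ and $\varphi(\nu)\ge\log2$. The counts are $O(d\kappa_U\nu)=O(\kappa_UL)$ and $O(d\kappa_V\varphi(\nu))=O(\kappa_V\Phi)$.

If $d>\kappa_UL$, take $\nu=1/\kappa_U$ and $t=\lceil3\kappa_UL\rceil$. Since $\varphi(\nu)\le1$, the counts are $O(\kappa_UL)$ and $O(\kappa_U\kappa_VL)$. In this range, $\Phi\ge d\log(1+\kappa_UL/d)\ge\kappa_UL\log2$. ∎

In the additive regime $\Phi=O(L)$, and in the multiplicative regime $\Phi=O(d)$. Between them, the chain and Algorithm 1 match to leading order.

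**Theorem 5.2.** *Let the parameters vary, with $\kappa_U\ge2$, so that $d,\kappa_V,1/\varepsilon\to\infty$ and $d+L=o(\Phi)$. Then, under criterion (4),*
$$N_V=(2+o(1))\,\kappa_V\Phi.$$

*Proof.* Put $\lambda=L/d$ and $\tau=\sqrt{\Phi/(d+L)}$, so that $\tau\to\infty$.

For the upper bound, run Algorithm 1 with $\nu=\tau\lambda$ and $t=d+\lceil3d/\tau\rceil=(1+o(1))d$. By (7) it succeeds. The inequality $e^{\tau\lambda}-1\le\tau e^{\tau\lambda}(e^\lambda-1)$ gives $\varphi(\nu)\le\varphi(\lambda)+\log\tau+\tau\lambda$. Hence
$$d(\varphi(\nu)+5)\le\Phi+\tau(d+L)+5d=(1+o(1))\Phi.$$
Theorem 3.2 now gives $N_V\le(2+o(1))\kappa_V\Phi$.

For the lower bound, use the chain with the given $d$. We have $\kappa_U(e^\lambda-1)\le\kappa_U\lambda e^\lambda\le4ze^\lambda$ and $1+2z^2\ge(1+z)^2/2$. Thus
$$\log(1+2z^2)\ge2\varphi(\lambda)-2\lambda-\log32,$$
and (8) yields $4d\ell\ge(2-o(1))\kappa_V\Phi$.

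Let $j=d+1-\lceil2\varepsilon(d+1)\rceil=(1-o(1))d$. The anchor rows at $2j\ell,\dots,2d\ell$ have depth greater than $4j\ell$. By Lemma 4.1 they carry at least a fraction $2\varepsilon^2$ of $\|\widehat f_*\|^2$. Applying Lemma 4.2 with $T=4j\ell$, as in Theorem 4.3, gives
$$N_V\ge4j\ell\ge(2-o(1))\kappa_V\Phi.\qquad∎$$

**Corollary 5.3.**

(a) *If $\varepsilon\le1/(\kappa_U\kappa_V)$, Theorem 5.1 also holds under criterion (5).*

(b) *Let $m<k\le n$ and $d=k-m$. Let $U$ and $V$ have full row rank, with singular values in $[1,\kappa_U]$ and $[1,\kappa_V]$. Under criterion (5) for the least norm solution, Theorems 5.1 and 5.2 hold with the roles of $U$ and $V$ exchanged.*

*Proof.* (a) The lower bounds are in Theorem 4.3. Criterion (4) with tolerance $\varepsilon^2$ implies (5) with tolerance $\varepsilon$. Squaring the tolerance doubles $L$ and, by concavity, at most doubles $\Phi$.

(b) Apply Algorithm 1 to the factorisation $X^T=V^TU^T$ with $c=y$, and multiply the result by $X^T$. The relative error in the $XX^T$ norm then equals the relative error in (5). This gives the upper bounds.

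Conversely, let $(U',V',y')$ be an instance in the sense of Section 2. Its fitted values are the least norm solution of
$$V'^TU'^T\beta=V'^TU'^Ty'.$$
Forming this right-hand side takes one product with each factor. So an underdetermined solver approximates $f_*$ with one extra product. This is all that the lower bound proofs require, apart from the sign argument for $\ell_*<1$, which applies unchanged. ∎

**Example 5.4.** Fix $0<\alpha<1$. Let $\kappa_U=\kappa_V=\kappa\to\infty$, $\varepsilon=1/\kappa$ and $d=\lceil\kappa^\alpha\rceil$. A consistent system is solved through (2), by conjugate gradients, with $O(\kappa\log\kappa)$ products. The single-matrix lower bounds of [6, 7], applied to either factor, are of this order too. For inconsistent systems, Theorem 5.2 gives
$$N_V=(2+o(1))(1-\alpha)\,\kappa^{1+\alpha}\log\kappa.$$

## 6. Conclusion

We have determined the number of products needed with each factor when the inner dimension lies between the outer ones. The additive cost of interlaced methods can be retained while $d\log\kappa_U=O(\log(1/\varepsilon))$. Beyond that, the cost follows (3), and no choice of blocks, stepsizes or sampling rules avoids it.

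The lower bound holds in dimension $O(\kappa_V\Phi)$ for deterministic algorithms and for the block methods of Remark 4.4. For general randomized algorithms our instances have dimension exponential in $\Phi$, and we do not know whether polynomial dimension suffices. The case $k>\max\{m,n\}$ and the behaviour of Algorithm 1 in finite precision are not treated here.
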